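# Minimizing Response Time in an Online Expert System with Uncertain Task Types

Claude

*Autonomous unpublished manuscript*

## Abstract

An online expert system is studied in which tasks of hidden type arrive at arbitrary times and are attempted by $M$ heterogeneous experts. The chance that an attempt succeeds depends on the expert and on the type. A solved task departs, while a failure updates the posterior of its type, so matching and learning are coupled. Earlier work determines the throughput of this system and leaves its response time open. The proposed algorithm hands each expert the task that maximizes $(\text{age})^\alpha$ times the posterior probability of success. With experts faster by a factor $\sigma>\sigma_\alpha$, we show that its $\alpha$-th moment of response time is at most $2\sigma/(\sigma-\sigma_\alpha)$ times that of the best adaptive algorithm that knows all arrivals. Here $\sigma_\alpha$ depends only on $\alpha$, $\sigma_1=27$, and $\sigma_\alpha\to4$ as $\alpha\to0$. The limit $4$ is optimal for polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the same assumption and Poisson arrivals, the threshold for polynomial mean queue length in polynomial time is exactly $\frac14$ of the capacity.

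## 1 Introduction

Shah, Gulikers, Massoulié and Vojnović [1] introduced the problem of matching tasks to experts when the type of a task has to be learnt from the matches themselves. A task arrives with features that give only a prior on its type. If an expert solves it, it leaves. Otherwise the failure is evidence about the type, and the task returns to the pool with a new posterior. Question answering platforms work in this way, as do systems that route queries among several models and verify the answers.

Such systems are hard to control because experts have limited time. An attempt on one task delays all the others, and a failure changes which expert the task needs next. The algorithm's own decisions therefore determine where congestion appears later. Minimizing the expected response time is described as a hard problem in [1], which optimizes throughput as a proxy.

In this paper, we treat response time directly. Arrival times and priors are arbitrary, and the numbers of experts and types are unrestricted. We ask whether an efficient online algorithm can stay within a constant factor of the best adaptive algorithm, and how much extra capacity it needs to do so.

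### 1.1 Related Work

The standard metric for inference under congestion is *capacity*, the largest stochastic arrival rate at which the system can be kept stable [1, 2, 3]. For our model, a backpressure algorithm attains the capacity, and the rule that maximizes the immediate chance of success does not [1]. Backpressure keeps queues indexed by posteriors, and no polynomial bound is given on their number or on the delay. Vaze and Rathod [4] allow arbitrary arrivals in a model of streaming classification. They match greedily, using the diminishing returns of a product-form error probability, a property that we also need (Proposition 5). Their objective is accuracy minus delay and samples can be dropped at any time, so it does not control the time needed to finish every task.

With speed augmentation [5], constant competitive ratios for response time are known on unrelated machines [6, 7, 8]. These algorithms are told the rate of every job on every machine, which is the hidden quantity here. For unknown rates, [9] gives lower bounds, and guarantees for total completion time under extra assumptions such as predictions of bounded distortion. The recent analysis of the Gittins policy in [10] concerns identical servers and renewal arrivals.

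Our index is the generalized $c\mu$ rule [11, 12] with the service rate replaced by its posterior mean. The analysis prices the experts' time as in dual fitting [7], and its charging of waiting time to nearby service resembles the analysis of Longest Wait First [13]. For a single task, the factor $4$ is that of min-sum set cover [14, 15], and we use a conditional form of the argument in [14]. We follow [16] in asking for low delay and low complexity together.

### 1.2 Our contributions

- For arbitrary arrivals, a greedy algorithm with speed $27+\varepsilon$ is $\mathcal O(1/\varepsilon)$-competitive for expected weighted response time. To our knowledge, this is the first competitive guarantee for the model of [1]. It extends to every moment $\alpha>0$, and it needs the success probabilities only up to a constant factor.
- The required speed tends to $4$ as $\alpha\to0$. Below speed $4$, no polynomial-time algorithm has even a polynomial ratio for any $\alpha\le1$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The myopic rule, which is the case $\alpha=0$, needs speed $\Omega(M/\log M)$ merely to be stable.
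- For Poisson arrivals and no extra speed, we give a polynomial-time algorithm with polynomial mean queue length at any fixed fraction of the capacity below $\frac14$. Under the same complexity assumption, this is impossible above $\frac14$.

## 2 System Model

There are $M$ experts and $K$ types. Expert $m$ visits the system at the points of a Poisson process of rate $\mu_m>0$, and attempts at most one outstanding task per visit. Its attempt on a task of type $c$ succeeds with known probability $p_{m,c}\in[0,1]$. Only success or failure is observed, and a task departs at its first success.

An input is a finite list $\mathcal I=\{(r_j,w_j,z_j)\}$, fixed in advance. Task $j$ arrives at time $r_j\ge0$, has weight $w_j>0$, and has a hidden type $c_j$ drawn from the prior $z_j$. If its $i$-th attempt is made by expert $m$, the attempt succeeds when a uniform *coin* $\xi_{j,i}\in[0,1)$ is below $p_{m,c_j}$. All types, coins and visit processes are independent. An online algorithm learns of task $j$, together with $w_j$ and $z_j$, at time $r_j$.

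**Remark 1.** By memorylessness, this is the preemptive model of [1] with exponential attempt times, in which several experts may work on the same task. It also covers the case where each expert's answer to a task is drawn once and then fixed: include in the type the set of experts who would succeed.

Let $F_j\in[0,\infty]$ be the response time of task $j$, so that $j$ is outstanding at time $t$ when $r_j\le t<r_j+F_j$. For $\alpha>0$ and a horizon $T\in(0,\infty]$, the cost is
$$
J_\alpha^T=\mathbb E\sum_j w_j\min\{F_j,(T-r_j)^+\}^\alpha .
$$
We write $J_\alpha=J_\alpha^\infty$. Thus $J_1$ is the expected total weighted response time.

**Definition 2.** An algorithm has *speed* $\sigma$ if its experts visit at rates $\sigma\mu_m$. Let $\mathsf{OPT}$ denote any possibly randomized algorithm of speed $1$ that knows $\mathcal I$ and all its visit times in advance, and learns about types and coins only through outcomes. An online algorithm $\mathsf{alg}$ is *$C$-competitive* if $J_\alpha(\mathsf{alg})\le C\,J_\alpha(\mathsf{OPT})$ for every input and every such $\mathsf{OPT}$.

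**Remark 3.** The benchmark cannot be told the types. If each of $M$ equally likely types is solved only by its own expert, and with certainty, knowing the type reduces the mean number of attempts from $(M+1)/2$ to $1$.

**Definition 4.** The *plan* of task $j$ in a run of an algorithm is the sequence of experts that would attempt $j$ if all attempts on $j$ failed, with everything else kept fixed.

The actual attempts on $j$ follow its plan until the first success. The plan is a function of the input, the visit times, the algorithm's randomness, and the types and coins of the *other* tasks.

We now record two facts about posteriors. Let $\mathcal H_t$ be the history of an online algorithm up to time $t$, and let $n_{j,m}(t)$ count the failures of expert $m$ on task $j$. For an outstanding task, define
$$
y_j(c,t)=z_j(c)\prod_m(1-p_{m,c})^{n_{j,m}(t)},\qquad y_j(t)=\sum_c y_j(c,t),
$$
$$
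\psi_{j,m}(t)=\frac{\sum_c p_{m,c}\,y_j(c,t)}{y_j(t)}. \tag{1}
$$
Decisions depend on the types only through observed outcomes, so the likelihood of $\mathcal H_t$ factorizes over tasks. Given $\mathcal H_t$, the types are therefore independent, and an outstanding task has posterior $y_j(\cdot,t)/y_j(t)$. Hence $\psi_{j,m}(t)$ is the probability that expert $m$ would now solve task $j$.

**Proposition 5.** *If $r_j\le u\le t\le v$ and $j$ is outstanding at $v$, then $\psi_{j,m}(t)\ge\psi_{j,m}(v)\,y_j(v)/y_j(u)$ for every $m$.*

**Proof:** Each $y_j(c,\cdot)$ is nonincreasing. So the numerator of (1) at time $t$ is at least its value at $v$, and the denominator is at most its value at $u$. $\square$

**Proposition 6.** *For $r_j\le u\le v$,*
$$
\mathbb E\Big[\mathbf 1\{j\text{ outstanding at }v\}\,\frac{y_j(u)}{y_j(v)}\Big]\le\mathbb P(j\text{ outstanding at }u).
$$

**Proof:** Condition on the visit times, which does not affect the posteriors. For $t\ge u$, consider the process that equals $y_j(u)/y_j(t)$ while $j$ is outstanding and $0$ afterwards. An attempt with success probability $\psi<1$ multiplies it by $1/(1-\psi)$ with probability $1-\psi$, and by $0$ otherwise. An attempt with $\psi=1$ sends it to $0$. It is thus a supermartingale over the finitely many visits in $(u,v]$. $\square$

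## 3 Algorithms

### 3.1 Arbitrary Arrivals Setting

The *index* of an outstanding task $j$ for expert $m$ at time $t$ is
$$
w_j\,(t-r_j)^\alpha\,\psi_{j,m}(t). \tag{2}
$$
The last factor directs experts to tasks that they are likely to solve. The age factor gives growing priority to tasks that have no good alternative.

> **Algorithm 1: Age-Weighted Greedy**
>
> 1. **Input:** the exponent $\alpha$ and the probabilities $p_{m,c}$.
> 2. When task $j$ arrives, set $y_j(c)\gets z_j(c)$ for all $c$.
> 3. When expert $m$ visits, hand it an outstanding task $j$ of largest index (2), if there is one.
> 4. On success, remove $j$. On failure, set $y_j(c)\gets(1-p_{m,c})\,y_j(c)$ for all $c$.

A visit takes $\mathcal O(K)$ arithmetic operations per outstanding task. The algorithm does not use the rates $\mu_m$ or any arrival statistics.

For $\chi\ge1$, call an online algorithm *$\chi$-greedy* if it always picks a task whose index is at least $1/\chi$ times the largest one. Algorithm 1 is $1$-greedy. If it is run with estimates satisfying $\psi/\chi_1\le\hat\psi\le\chi_2\psi$, for example from a separately trained predictor, it is $\chi_1\chi_2$-greedy. Our main result is the following.

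**Theorem 7.** *Let $\alpha>0$ and*
$$
\sigma_\alpha=4(1+2\alpha)\Big(1+\frac1{2\alpha}\Big)^{2\alpha}.
$$
*Let $\mathsf{alg}$ be $\chi$-greedy with speed $\sigma>\chi\sigma_\alpha$. Then, for every input, every $\mathsf{OPT}$ and every $T\in(0,\infty]$,*
$$
J_\alpha^T(\mathsf{alg})\le\frac{2\sigma}{\sigma-\chi\sigma_\alpha}\,J_\alpha^T(\mathsf{OPT}).
$$

We have $\sigma_1=27$, $\sigma_\alpha\le4e(1+2\alpha)$, and $\sigma_\alpha\to4$ as $\alpha\to0$. For example, Algorithm 1 with $\alpha=1$ and speed $54$ is $4$-competitive for weighted response time.

The proof regards the largest index for an expert as that expert's price. The expected total price of the algorithm's visits is at most $\chi$ times its cost. A task that waits for a long time keeps up the price of every expert likely to solve it. We extend these prices back to the task's arrival, which increases their integral by a constant factor. We then run $\mathsf{OPT}$ on the same hidden types and show that, with constant probability, it either waits as long or pays a comparable price.

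### 3.2 Greedy Algorithm with Frames

We now turn to the stochastic arrivals of [1], where extra speed is equivalent to a lower arrival rate.

**Definition 8.** In a *Poisson input*, unit-weight tasks arrive at rate $\lambda$, with priors drawn independently from a distribution on a finite list. We assume that $\nu=\min_c\sum_m\mu_mp_{m,c}>0$, and put $\Delta=\max\{1,\lambda/\nu\}$. Let $N(t)$ be the number of outstanding tasks, with $N(0)=0$. The *capacity* $\lambda^*$ is the supremum of the rates $\lambda$ at which some algorithm of speed $1$ has $\liminf_{T\to\infty}\mathbb EN(T)/T=0$.

Small values of $\alpha$ use capacity well, but control only a low moment of the response time. To bound the mean, we restart Algorithm 1 periodically and give a small share of the visits to the tasks left over. Given $\varepsilon\in(0,1)$, let $\eta=\varepsilon/3$ and $\sigma=4/(1-\eta)$. Choose $\alpha\in(0,1]$ with $\sigma_\alpha<\sigma$, and set
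$$
\gamma=\frac{\alpha}{1+\alpha},\qquad C=\frac{2\sigma}{\sigma-\sigma_\alpha},\qquad b=\frac M\eta\Big(\frac{2(1+C)\Delta}{\eta}\Big)^{1/\gamma}. \tag{3}
$$

> **Algorithm 2: Age-Weighted Greedy with Frames**
>
> 1. Divide time into frames of length $b/\lambda$. New tasks join a *main pool*.
> 2. Independently at each visit, with probability $1-\eta$, serve the main pool by Algorithm 1 with exponent $\alpha$.
> 3. Otherwise, serve the first task of a first-come-first-served *overflow queue*.
> 4. At the end of each frame, move all tasks in the main pool to the overflow queue.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, on every Poisson input with $\lambda\le(1-\varepsilon)\lambda^*/4$, Algorithm 2 with speed $1$ satisfies $\mathbb EN(t)\le C_\varepsilon M\Delta^{C_\varepsilon}$ for all $t$.*

## 4 Lower Bounds

We first show that the age factor in (2) cannot be dropped, even when types are known.

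**Proposition 10.** *For every $M\ge2$ there is a Poisson input with $M+1$ experts and $\lambda<\lambda^*$ on which Algorithm 1 with $\alpha=0$ and any speed $\sigma\le M/(4\ln M)$ has $\mathbb EN(T)=\Omega(T)$.*

Next, the constant $4$ in Theorems 7 and 9 is optimal. An algorithm is *polynomial-time* if each decision takes time polynomial in the description length of the system and of the tasks seen, and in the number of events so far. It may be randomized, and it may read event times to polynomially many bits.

**Theorem 11.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\alpha\in(0,1]$ and positive rationals $\sigma<4$ and $\varepsilon$.*

*(a) No polynomial-time online algorithm with speed $\sigma$ has a competitive ratio for $J_\alpha$ that is bounded by a polynomial in $M$ and $K$.*

*(b) No polynomial-time algorithm with speed $1$ keeps $\sup_t\mathbb EN(t)$ bounded by a polynomial in $M$, $K$ and $\Delta$ on all Poisson inputs with $\lambda\le(1+\varepsilon)\lambda^*/4$.*

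## 5 Conclusions

We have studied response time in a system where the type of each task is learnt from the failures of capacity-limited experts. Weighting the posterior probability of success by the age of the task gives a constant competitive ratio with constant extra speed, under arbitrary arrivals. For Poisson arrivals, one quarter of the capacity is the threshold for polynomial delay in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Two questions remain. For the mean under arbitrary arrivals, we place the speed that an efficient algorithm needs between $4$ and $27$, but do not determine it. Also, our proof uses the fact that an attempt reveals only success or failure, and does not cover richer feedback.

## 6 Appendix

### 6.1 Intermediate Results for the Proof of Theorem 7

Fix $T<\infty$ and $\theta\in(0,1)$. Run $\mathsf{alg}$ and $\mathsf{OPT}$ on the same types, but with independent visits, coins and internal randomness. The symbols $F_j$, $\mathcal H_t$, $y_j$ and $\psi_{j,m}$ refer to $\mathsf{alg}$, and $F_j^*$ is the response time under $\mathsf{OPT}$.

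The *price* $\beta_m(t)$ is the largest index (2) for expert $m$ among the tasks outstanding under $\mathsf{alg}$ at time $t$, or $0$ if there are none.

**Lemma 12.** $\displaystyle\sum_m\mu_m\,\mathbb E\int_0^T\beta_m(t)\,dt\le\frac\chi\sigma\,J_\alpha^T(\mathsf{alg}).$

**Proof:** Suppose that expert $m$ visits at time $t\le T$ and is handed task $j$. With conditional probability $\psi_{j,m}(t-)$ the task departs, and then it contributes $w_j(t-r_j)^\alpha$ to the cost. The expected contribution of this visit is therefore the index of $j$, which is at least $\beta_m(t-)/\chi$. Each task departs at most once, so
$$
J_\alpha^T(\mathsf{alg})\ge\frac1\chi\,\mathbb E\sum_m\ \sum_{\text{visits }t\le T\text{ of }m}\beta_m(t-).
$$
The process $\beta_m(t-)$ is bounded and predictable, and the visits are Poisson with rate $\sigma\mu_m$. Hence the right side equals $\frac\sigma\chi\sum_m\mu_m\mathbb E\int_0^T\beta_m$. $\square$

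An old task supports high prices only late in its stay, while $\mathsf{OPT}$ may serve it just after it arrives. We therefore define, for $t\in[0,T]$, the *extended price*
$$
B_m(t)=\sup\Big\{\inf_{s\in[r+\theta a,\;r+a]}\beta_m(s)\ :\ a>0,\ \ 0\le r\le t\le r+a\le T\Big\}. \tag{4}
$$

**Lemma 13.** *In every run, $\displaystyle\int_0^TB_m(t)\,dt\le\frac1{1-\theta}\int_0^T\beta_m(t)\,dt$.*

**Proof:** Fix $x>0$. Between consecutive events (arrivals and visits), $\beta_m$ is nondecreasing. So $\{s\in[0,T]:\beta_m(s)>x\}$ is a finite union of disjoint maximal intervals.

Suppose that $B_m(t)>x$. For some $r,a$ as in (4), the interval $[r+\theta a,r+a]$ lies in one of these maximal intervals, say with endpoints $u<v$. Then $(1-\theta)a\le v-u$, and
$$
v\ \ge\ t\ \ge\ r\ \ge\ u-\theta a\ \ge\ u-\frac{\theta}{1-\theta}(v-u).
$$
Thus $t$ lies in an interval that is determined by $u,v$ and has length $(v-u)/(1-\theta)$. It follows that the measure of $\{B_m>x\}$ is at most $1/(1-\theta)$ times that of $\{\beta_m>x\}$. Integrate over $x$. $\square$

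Charge $\mathsf{OPT}$ the amount $B_m(t)$ for each attempt by expert $m$ at a time $t\le T$. Let $X_j$ be the total charged for its attempts on task $j$. The functions $B_m$ are independent of the visit times of $\mathsf{OPT}$, and a visit serves at most one task. So Lemmas 12 and 13 give
$$
\mathbb E\sum_jX_j\le\sum_m\mu_m\,\mathbb E\int_0^TB_m(t)\,dt\le\frac{\chi}{\sigma(1-\theta)}\,J_\alpha^T(\mathsf{alg}). \tag{5}
$$

The prices are correlated with the types, and they change when a task departs. The next lemma uses the index of task $j$ only on the event that $j$ is still outstanding, so it needs no independence between prices and types.

**Lemma 14.** *For every task $j$ and every $a\in(0,T-r_j]$,*
$$
\mathbb P(F_j>a)\le\mathbb P\Big(X_j\ge\tfrac12w_j\theta^{2\alpha}a^\alpha\Big)+\mathbb P(F_j^*>a)+\tfrac12\theta^\alpha\,\mathbb P(F_j>\theta a).
$$

**Proof:** Let $u=r_j+\theta a$ and $v=r_j+a$. We work on the event $\{F_j>a\}$, which belongs to $\mathcal H_v$. Put $R=y_j(u)/y_j(v)$. Let $m_1,m_2,\dots$ be the plan of $j$ under $\mathsf{OPT}$. If $\mathsf{OPT}$ solves $j$ at its $I$-th attempt, let
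$$
U=\sum_{i=1}^I\psi_{j,m_i}(v),
$$
and let $U=\infty$ if it never solves $j$.

*Step 1: $U$ is rarely small.* Given $\mathcal H_v$, the type $c_j$ is independent of the other types and of all visits, coins and randomness of $\mathsf{OPT}$. So, given $\mathcal H_v$ and the plan, $c_j$ still has its posterior at time $v$, and the coins of $\mathsf{OPT}$ for task $j$ are uniform and independent of it. The $i$-th of these coins is therefore below $p_{m_i,c_j}$ with conditional probability $\psi_{j,m_i}(v)$.

Let $x>0$ be $\mathcal H_v$-measurable. The event $U<x$ requires a success at some position $i$ with $\sum_{k\le i}\psi_{j,m_k}(v)<x$. These positions form an initial segment of the plan, and their probabilities sum to at most $x$. By the union bound, $\mathbb P(U<x\mid\mathcal H_v)\le x$. Taking $x=\theta^\alpha R/2$ and applying Proposition 6,
$$
\mathbb P\big(F_j>a,\ U<\tfrac12\theta^\alpha R\big)\le\tfrac12\theta^\alpha\,\mathbb E\big[\mathbf 1\{F_j>a\}R\big]\le\tfrac12\theta^\alpha\,\mathbb P(F_j>\theta a). \tag{6}
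$$

*Step 2: a large $U$ is expensive.* Suppose that $F_j>a$ and $F_j^*\le a$. Task $j$ is outstanding under $\mathsf{alg}$ throughout $[u,v]$. By Proposition 5, for every $m$ and every $s\in[u,v]$,
$$
\beta_m(s)\ge w_j(s-r_j)^\alpha\psi_{j,m}(s)\ge w_j(\theta a)^\alpha\,\psi_{j,m}(v)/R .
$$
By (4) with $r=r_j$, the last expression is also a lower bound on $B_m(t)$ for every $t\in[r_j,v]$. All attempts of $\mathsf{OPT}$ on $j$ occur in this interval. Hence $X_j\ge w_j(\theta a)^\alpha U/R$, which is at least $\frac12w_j\theta^{2\alpha}a^\alpha$ when $U\ge\frac12\theta^\alpha R$.

Thus $F_j>a$ implies that $F_j^*>a$, or that the event in (6) occurs, or that $X_j\ge\frac12w_j\theta^{2\alpha}a^\alpha$. $\square$

### 6.2 Proof of Theorem 7

Let $T<\infty$. For a task with $D=T-r_j>0$, write
$$
G_j=\mathbb E\min\{F_j,D\}^\alpha=\int_0^D\mathbb P(F_j>a)\,d(a^\alpha),
$$
and define $G_j^*$ in the same way from $F_j^*$. Changes of variable give
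$$
w_j\int_0^\infty\mathbb P\Big(X_j\ge\tfrac12w_j\theta^{2\alpha}a^\alpha\Big)d(a^\alpha)=2\theta^{-2\alpha}\,\mathbb EX_j
$$
and
$$
\theta^\alpha\int_0^D\mathbb P(F_j>\theta a)\,d(a^\alpha)=\int_0^{\theta D}\mathbb P(F_j>a)\,d(a^\alpha)\le G_j .
$$
Integrating Lemma 14 against $w_j\,d(a^\alpha)$ over $(0,D]$ therefore yields
$$
w_jG_j\le2\theta^{-2\alpha}\,\mathbb EX_j+w_jG_j^*+\tfrac12w_jG_j .
$$
All terms are finite. Rearranging, summing over $j$ and using (5),
$$
J_\alpha^T(\mathsf{alg})\le\frac{4\chi}{\sigma\,\theta^{2\alpha}(1-\theta)}\,J_\alpha^T(\mathsf{alg})+2J_\alpha^T(\mathsf{OPT}).
$$
For $\theta=2\alpha/(1+2\alpha)$, the first coefficient equals $\chi\sigma_\alpha/\sigma<1$. This proves the theorem for finite $T$. The case $T=\infty$ follows by monotone convergence. $\square$

### 6.3 Intermediate Results for the Proofs of Theorems 9 and 11

Consider a Poisson input. A *routing* assigns to each prior a distribution over infinite sequences of experts. A task draws a sequence, independently of its type and coins given its prior, and follows it until its first success. The *load* $\ell_m$ of the routing is the expected number of attempts that expert $m$ makes on an arriving task.

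We use the following theorem of Kelly [17, Section 3.1]. Suppose that customers arrive as a Poisson process, and that each follows an independently drawn finite route through single-server first-come-first-served queues. Service at queue $m$ is exponential with rate $\mu_m$. If every traffic intensity $\rho_m$ is below $1$, the network has a stationary distribution under which queue $m$ has mean length $\rho_m/(1-\rho_m)$.

**Lemma 15.** *(i) If $\lambda'<\lambda^*$, some routing has $\lambda'\ell_m\le\mu_m$ for all $m$.*

*(ii) Let $\eta\in(0,1)$, and suppose that some routing has $\lambda\ell_m\le(1-\eta)\mu_m$ for all $m$. Then $\lambda\le\lambda^*$. Moreover, for every $T$, some algorithm of speed $1$ serves the arrivals of $[0,T]$ with expected total response time at most $TM/\eta$.*

**Proof:** (i) Take a rate $\lambda''>\lambda'$ and an algorithm with $\liminf_T\mathbb EN(T)/T=0$ at that rate. Run it until time $T$, and then finish each outstanding task by cycling through the experts. Whatever its type, such a task needs at most $\kappa=1/\min_c\max_mp_{m,c}$ cycles in expectation.

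Given the arrival times and priors, the plan of each task in this procedure is independent of its own type and coins. Define a routing as follows. For a prior $z$, the probability of a set of sequences is the expected number of tasks with prior $z$ and plan in that set, divided by the expected number of tasks with prior $z$. Counting the attempts of expert $m$ gives
$$
\lambda''T\ell_m\le\mu_mT+\kappa\,\mathbb EN(T).
$$
A suitable choice of $T$ gives $\lambda'\ell_m\le\mu_m$ for all $m$.

(ii) Let tasks follow the routing, and let every expert serve its own queue first-come-first-served. This is a network as in Kelly's theorem, with $\rho_m\le1-\eta$. The algorithm starts it in stationarity by simulating fictitious tasks. Then $\mathbb EN(t)\le M/\eta$ for all $t$, so $\lambda\le\lambda^*$. If real arrivals stop at $T$, the algorithm also simulates the later arrivals. By Little's law, the mean response time is at most $M/(\eta\lambda)$, and $\lambda T$ tasks are expected in $[0,T]$. $\square$

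**Lemma 16.** *Assume the hypothesis of Lemma 15(ii). Let $\alpha\in(0,1]$ and $\gamma=\alpha/(1+\alpha)$. If an online algorithm, at some speed, is $C$-competitive for $J_\alpha$, then at that speed it satisfies*
$$
\mathbb EN(T)\le(1+C)\,(M/\eta)^\gamma\,(\lambda T)^{1-\gamma}\qquad\text{for all }T>0 .
$$

**Proof:** Put $Q=M/\eta$. Arrivals after $T$ do not affect $N(T)$, so delete them. By Hölder's inequality, the algorithm of Lemma 15(ii) has
$$
\mathbb E\sum_j(F_j^*)^\alpha\le(\lambda T)^{1-\alpha}(QT)^\alpha=\lambda T\,(Q/\lambda)^\alpha .
$$
Apply the competitive ratio conditionally on the arrival times and priors, and average. This gives $\mathbb E\sum_jF_j^\alpha\le C\lambda T(Q/\lambda)^\alpha$. For any $a>0$, a task outstanding at $T$ either arrived after $T-a$ or has $F_j>a$. Thus
$$
\mathbb EN(T)\le\lambda a+C\lambda T\big(Q/(\lambda a)\big)^\alpha .
$$
Choose $\lambda a=Q^\gamma(\lambda T)^{1-\gamma}$, and use $\alpha(1-\gamma)=\gamma$. $\square$

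### 6.4 Proof of Theorem 9

*The main pool.* Since $(1-\eta)^3>1-\varepsilon$, we have $4\lambda/(1-\eta)^3<\lambda^*$. Put $\mu_m'=(1-\eta)^2\mu_m/4$. By Lemma 15(i), some routing has $\lambda\ell_m\le(1-\eta)\mu_m'$ for all $m$.

The main pool receives visits at rates $(1-\eta)\mu_m=\sigma\mu_m'$. In each frame it therefore runs Algorithm 1 from an empty state, with speed $\sigma$ relative to the rates $\mu_m'$. Let $A_k$ be the number of tasks moved at the end of frame $k$. The $A_k$ are independent and identically distributed. With $d=\eta b/\Delta$, Theorem 7, Lemma 16 and (3) give
$$
\mathbb EA_k\le(1+C)(M/\eta)^\gamma b^{1-\gamma}=d/2 .
$$
Also $\mathbb EA_k^2\le b^2+b$, because $A_k$ is at most the number of arrivals in the frame.

*The overflow queue.* Condition on the types and on the whole evolution of the main pool. Service times in the overflow queue are then independent exponentials with rates at least $\eta\nu\ge\eta\lambda/\Delta$. The queue is therefore dominated by one with the same arrivals and an independent exponential server of rate $\eta\lambda/\Delta$.

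Let $W_k$ be the length of the dominating queue just before the $k$-th move. Then $W_1=0$ and
$$
W_{k+1}=(W_k+A_k-S_k)^+,
$$
where the $S_k$ are independent Poisson variables of mean $d$, independent of the $A_k$. Kingman's bound [18] states that such a recursion, with i.i.d. increments $Z$ of negative mean, has $\mathbb EW_k\le\operatorname{Var}(Z)/(2|\mathbb EZ|)$ for all $k$. Hence $\mathbb EW_k\le(b^2+b+d)/d$.

The main pool holds at most $b$ tasks in expectation. Since $b\ge1$, at every time $t$,
$$
\mathbb EN(t)\le b+\frac d2+\frac{b^2+b+d}{d}\le\frac{5b\Delta}{\eta}.
$$
By (3), this equals $M\Delta^{1+1/\gamma}$ times a constant depending only on $\varepsilon$. $\square$

### 6.5 Proof of Proposition 10

Index the experts and the types by $0,1,\dots,M$, and let all $\mu_m=1$. Each type arrives at rate $\frac12$, with a prior that reveals it. Set $p_{0,0}=\frac34$, set $p_{0,c}=p_{c,c}=1$ for $c\ge1$, and let all other entries be $0$. Sending type $c$ to expert $c$ gives M/M/1 queues with intensity at most $\frac23$, so $\lambda<\lambda^*$.

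Now run the rule with $\alpha=0$ at speed $\sigma$, and let $x(t)$ count the outstanding tasks of types $1,\dots,M$. This count rises at rate $M/2$. When $x\ge1$, it falls at rate at most $\sigma(x+1)\le2\sigma x$. So it stochastically dominates an M/M/$\infty$ queue with service rate $2\sigma$, and
$$
\mathbb P(x(t)=0)\le\exp\Big(-\frac M{4\sigma}\big(1-e^{-2\sigma t}\big)\Big).
$$
Only expert $0$ can solve type $0$, and it attempts this type only when $x(t)=0$. The long-run expected departure rate of type $0$ is thus at most $\sigma e^{-M/(4\sigma)}\le1/(4\ln M)<\frac12$, which is below its arrival rate. $\square$

### 6.6 Proof of Theorem 11

An instance of min-sum set cover consists of sets $S_0,\dots,S_{M-1}$ that cover a finite universe $E$. Its value $\mathrm{val}$ is the minimum, over orderings of the sets, of the mean position of the first set containing a uniformly random element. The reduction of Feige, Lovász and Tetali [14] shows that, for every $\eta>0$, it is NP-hard to distinguish $\mathrm{val}\le v$ from $\mathrm{val}\ge(4-\eta)v$, given the instance and $v$. We may assume that $1\le v\le M$.

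Suppose that an algorithm as in (a) or (b) exists. In case (b), put $\sigma=4/(1+\varepsilon)$. Choose a rational $\eta\in(0,1)$ with $(1-\eta)(4-\eta)\ge\sigma+\eta$.

*The system.* The experts are $m\in\mathbb Z_M$ and the types are $(e,h)\in E\times\mathbb Z_M$, with
$$
p_{m,(e,h)}=\mathbf 1\{e\in S_{m-h}\}.
$$
Tasks arrive at rate $\lambda=(1-\eta)M/v$. Each draws $h$ uniformly, and its prior is uniform on $E\times\{h\}$. We run the algorithm with every expert visiting at rate $\sigma$. In case (a) this means $\mu_m=1$ and speed $\sigma$. In case (b) it means $\mu_m=\sigma$ and speed $1$, and then $\Delta\le\max\{1,M/\sigma\}$.

*Case I: $\mathrm{val}\le v$.* Route a task with shift $h$ along an optimal ordering shifted by $h$. Averaging over $h$ gives $\ell_m=\mathrm{val}/M\le v/M$ for every $m$.

In case (a), we have $\lambda\ell_m\le1-\eta$. So Lemma 16 bounds $\mathbb EN(T)$ by $T^{1-\gamma}$ times a polynomial in the size of the instance. In case (b), Lemma 15(ii) applies at every rate below $\sigma M/v$, so $\lambda^*\ge\sigma M/v$. Then $\lambda\le\lambda^*/\sigma=(1+\varepsilon)\lambda^*/4$, and $\mathbb EN(T)$ is bounded by a polynomial. In both cases there is a fixed polynomial $T\ge1$ in the size of the instance for which $\mathbb EN(T)\le\eta T/2$.

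*Case II: $\mathrm{val}\ge(4-\eta)v$.* Stop the algorithm at time $T$, and finish each outstanding task by asking the experts in turn. This takes at most $M$ attempts per task. Given the arrival times and priors, the plan of a task is independent of its element $e$. Repeating an expert is useless, so each task uses at least $\mathrm{val}$ attempts in expectation. Hence
$$
\sigma MT+M\,\mathbb EN(T)\ge\lambda T\cdot\mathrm{val}\ge(\sigma+\eta)MT,
$$
that is, $\mathbb EN(T)\ge\eta T$.

*Distinguishing the cases.* Except with exponentially small probability, there are polynomially many events in $[0,T]$. Their times can be sampled to polynomially many bits with exponentially small error in total variation. So a run up to time $T$ can be simulated in randomized polynomial time. Since $N(T)$ is at most the number of arrivals, $N(T)/T$ has second moment $\mathcal O(M^2)$. By Chebyshev's inequality, polynomially many independent runs estimate $\mathbb EN(T)/T$ to within $\eta/8$ with probability at least $\frac23$. This separates the two cases, so $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction. $\square$
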